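# A Short Proof of the Mistake Bound for Multi-Class Selective Sampling on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MSG algorithm of Yang, Zhao, Hai, Liu, Hoi and Li classifies the vertices of a graph online. It queries labels at random and updates aggressively when its confidence is low. Its expected mistake bound was originally derived from an exact formula for the growth of a least-squares objective, a division of the updates into three groups, and a comparison of the roots of two quadratics. We give a self-contained proof that needs none of these steps. One completed square controls a potential from both sides, one expectation accounts for all the queries, and one linear inequality handles the aggressive updates. The proof assumes nothing extra, and it lowers the coefficient of the uncertainty term from $K/h$ to $(K+2)/(2h)$, where $K$ is the number of classes and $h$ is the query parameter. The bounds for the two conservative algorithms follow along the way.

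## I. INTRODUCTION

In online classification on a graph, vertices arrive one at a time and the learner assigns each to one of $K$ classes. When labels are costly, the learner must also choose which ones to request, although its mistakes are counted on every vertex. Cesa-Bianchi, Gentile and Zaniboni [3] obtained worst-case bounds in the binary setting by adding a randomized query to algorithms such as the second-order Perceptron [2]. Crammer [4] introduced variants that query with certainty when the margin is small, and then update even after a correct prediction. Yang *et al.* [8] developed a multi-class algorithm of this kind for graphs, called MSG. Their main result ([8], Theorem 5) bounds its expected number of mistakes, with the expected number of aggressive updates *subtracted* from the bound.

The length of the original proof has three sources. First, it computes the exact increment of the optimal regularized squared loss. This takes two lemmas and an identity between inverse matrices, and it produces a term that is later discarded. Second, it takes expectations separately over three groups of updates. Third, for the aggressive updates it solves the query condition for the margin, introduces an auxiliary quadratic, distinguishes cases by its discriminant, and compares two roots.

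We avoid all three steps. For the first, we evaluate the previous quadratic objective at the current predictor. This device is known: it appears, for general Fenchel conjugates, in Lemma 1 of Orabona, Crammer and Cesa-Bianchi [6], and the resulting inequality goes back to Vovk [7] and to Azoury and Warmuth [1]. We prove the case we need by completing a square. For the second, we apply the cancellation of [3] once to all trials, with the positive part of the confidence score in place of the margin. For the third, we observe that the query condition never has to be solved: dropping its quadratic term already gives more than is needed. Our contribution is this treatment of the queries and aggressive updates, together with the smaller constant it yields. As in [5], the supervised and selective bounds come from a common inequality.

Section II fixes the notation. Section III introduces the potential and treats the fully supervised algorithm. Section IV treats selective sampling and proves the main result, Theorem 3. Section V concludes.

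## II. GRAPH CLASSIFICATION

This section describes the inputs and the loss of a competing model.

### A. Notation

For matrices of equal size we write $\langle X,Y\rangle=tr(X^\top Y)$, and $\|\cdot\|_F$ is the corresponding norm. The Euclidean norm is $\|\cdot\|$, the standard basis of $\mathbb{R}^K$ is $\mathbf{e}_1,\dots,\mathbf{e}_K$, and $\mathbf{f}(j)$ is the $j$-th entry of $\mathbf{f}$. We put $[x]_+=\max(0,x)$. Throughout, $K\ge2$, $\gamma>0$ and $h>0$, and ties are broken by a fixed rule.

### B. Linear Model on Graph

In [8], vertices are represented by vectors whose Gram matrix is the pseudo-inverse of the graph Laplacian, or a low-rank approximation of it. We use no property of this representation. We therefore fix an arbitrary sequence
$$(\mathbf{m}_1,y_1),\dots,(\mathbf{m}_T,y_T)\in\mathbb{R}^n\times\{1,\dots,K\}.$$
A model $U\in\mathbb{R}^{n\times K}$ gives vertex $t$ the scores $U^\top\mathbf{m}_t$ and suffers the hinge loss
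$$\mathcal{L}_t(U)=\Big[1-(U^\top\mathbf{m}_t)(y_t)+\max_{j\ne y_t}(U^\top\mathbf{m}_t)(j)\Big]_+ .$$

## III. ONLINE LEARNING

We first recall the predictor shared by the algorithms of [8]. We then prove a lemma that holds however the updates are chosen.

### A. Problem Setting

Starting from $A_0=\gamma I$ and $B_0=0\in\mathbb{R}^{n\times K}$, the learner computes on trial $t$
$$W_t=(A_{t-1}+\mathbf{m}_t\mathbf{m}_t^\top)^{-1}B_{t-1},\qquad \mathbf{f}_t=W_t^\top\mathbf{m}_t,$$
and predicts $\hat y_t=\arg\max_j\mathbf{f}_t(j)$. Let $\mathcal{M}=\{t:\hat y_t\ne y_t\}$ and $M=|\mathcal{M}|$.

**Definition 1.** *The label vector, margin and uncertainty of trial $t$ are*
$$\mathbf{y}_t=\mathbf{e}_{y_t}-\mathbf{e}_{j_t},\quad\text{where } j_t=\arg\max_{j\ne y_t}\mathbf{f}_t(j),$$
$$\Delta_t=\mathbf{f}_t(\hat y_t)-\max_{j\ne\hat y_t}\mathbf{f}_t(j)\ge0,\qquad s_t=\mathbf{m}_t^\top(A_{t-1}+\mathbf{m}_t\mathbf{m}_t^\top)^{-1}\mathbf{m}_t\ge0 .$$

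In [8] the uncertainty is written as $r_t/(1+r_t)$, with $r_t=\mathbf{m}_t^\top A_{t-1}^{-1}\mathbf{m}_t$. This equals $s_t$, because $(A_{t-1}+\mathbf{m}_t\mathbf{m}_t^\top)A_{t-1}^{-1}\mathbf{m}_t=(1+r_t)\mathbf{m}_t$.

On a mistake, $j_t$ has the highest score and $y_t$ has at most the second highest. Hence
$$\mathbf{y}_t\cdot\mathbf{f}_t\le-\Delta_t\quad(t\in\mathcal{M}),\qquad \mathbf{y}_t\cdot\mathbf{f}_t=\Delta_t\quad(t\notin\mathcal{M}).\tag{1}$$

An *update* sets
$$A_t=A_{t-1}+\mathbf{m}_t\mathbf{m}_t^\top,\qquad B_t=B_{t-1}+\mathbf{m}_t\mathbf{y}_t^\top .$$
On other trials both matrices are unchanged. Let $\mathcal{U}$ be the set of update trials. The competitor $U$ enters all our bounds through
$$C(U)=\sum_{t\in\mathcal{U}}\mathcal{L}_t(U)+\frac h2\,tr(U^\top A_TU).$$

### B. Online Learning on Graph

Define the potential $\Phi_t=\langle B_t,A_t^{-1}B_t\rangle$ and its increment $\delta_t=\Phi_t-\Phi_{t-1}$. Then $\Phi_0=0$, and $\delta_t=0$ for $t\notin\mathcal{U}$.

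**Lemma 1.** *For every $t\in\mathcal{U}$ and every $U\in\mathbb{R}^{n\times K}$,*
$$\delta_t\le 2\,\mathbf{y}_t\cdot\mathbf{f}_t-\|\mathbf{f}_t\|^2+2s_t,\tag{2}$$
$$2h\,|\mathcal{U}|\le 2h\,C(U)+\sum_{i\in\mathcal{U}}\delta_i.\tag{3}$$

*Proof.* For any $i$ and $X$, expanding $\|A_i^{1/2}X-A_i^{-1/2}B_i\|_F^2\ge0$ gives
$$\Phi_i\ge 2\langle B_i,X\rangle-\langle X,A_iX\rangle.\tag{4}$$
Let $t\in\mathcal{U}$, so that $W_t=A_t^{-1}B_{t-1}$ and $A_{t-1}W_t=B_{t-1}-\mathbf{m}_t\mathbf{f}_t^\top$. Expand $\Phi_t$ using $\|\mathbf{y}_t\|^2=2$, and apply (4) with $i=t-1$ and $X=W_t$:
$$\Phi_t=\langle B_{t-1},W_t\rangle+2\,\mathbf{y}_t\cdot\mathbf{f}_t+2s_t,\qquad \Phi_{t-1}\ge\langle B_{t-1},W_t\rangle+\|\mathbf{f}_t\|^2 .$$
Subtracting gives (2). Applying (4) with $i=T$ and $X=hU$ gives (3), since
$$\langle B_T,U\rangle=\sum_{t\in\mathcal{U}}\mathbf{y}_t\cdot U^\top\mathbf{m}_t\ge\sum_{t\in\mathcal{U}}\big(1-\mathcal{L}_t(U)\big).\qquad\square$$

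The fully supervised algorithm CMOG updates exactly on its mistakes. Its bound ([8], Theorem 1) is now immediate.

**Theorem 1.** *For every $U$, CMOG satisfies $M\le C(U)+\frac1h\sum_{t\in\mathcal{M}}s_t$.*

*Proof.* Here $\mathcal{U}=\mathcal{M}$, and (1) and (2) give $\delta_t\le2s_t$ on this set. Substitute in (3). $\square$

## IV. SELECTIVE SAMPLING

We now let the learner choose its labels. We first show that only the deterministic queries leave a term in the bound. We then estimate that term for conservative and for aggressive updates.

### A. Problem Setting

Let $Q_t\in\{0,1\}$ indicate a query on trial $t$. Let $Z_t\in\{0,1\}$ indicate that the learner *would* update if it saw $y_t$. Thus $\mathcal{U}=\{t:Q_tZ_t=1\}$.

The variable $Z_t$ is defined whether or not a query is made. Since the input sequence is fixed, $Z_t$ is a function of $Q_1,\dots,Q_{t-1}$. All expectations are over the queries, and so are finite sums.

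### B. Label Query

**Definition 2** ([8])**.** *The confidence score and the query probability of trial $t$ are*
$$\Theta_t=\tfrac12\Delta_t^2+2\Delta_t-Ks_t,\qquad \mathbb{P}(Q_t=1\mid Q_1,\dots,Q_{t-1})=\frac{2h}{2h+[\Theta_t]_+}.\tag{5}$$
*The stochastic trials are $\mathcal{S}=\{t:\Theta_t>0\}$ and the deterministic trials are $\mathcal{D}=\{t:\Theta_t\le0\}$.*

Summing the query probabilities shows that, under any update rule,
$$\mathbb{E}\Big[\sum_tQ_t\Big]=\mathbb{E}\Big[|\mathcal{D}|+\sum_{t\in\mathcal{S}}\frac{2h}{2h+\Theta_t}\Big].\tag{6}$$

**Lemma 2.** *Suppose that labels are queried by (5), and that every update on a stochastic trial follows a mistake on that trial. Then for every $U$,*
$$\mathbb{E}\Big[\sum_tZ_t\Big]\le\mathbb{E}[C(U)]+\frac1{2h}\,\mathbb{E}\Big[\sum_{t\in\mathcal{D}}\delta_t\Big].$$

*Proof.* Two entries of $\mathbf{f}_t$ differ by $\Delta_t$, so $\|\mathbf{f}_t\|^2\ge\frac12\Delta_t^2$. For $t\in\mathcal{U}\cap\mathcal{S}$, therefore, (1), (2) and $K\ge2$ give
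$$\delta_t\le-2\Delta_t-\tfrac12\Delta_t^2+2s_t\le-\Theta_t .$$
Move these terms to the left side of (3). Since $[\Theta_t]_+=0$ on $\mathcal{D}$, we obtain
$$\sum_tQ_tZ_t\big(2h+[\Theta_t]_+\big)\le2h\,C(U)+\sum_{t\in\mathcal{D}}\delta_t .$$
Both $Z_t$ and $\Theta_t$ are determined by $Q_1,\dots,Q_{t-1}$. By (5), the $t$-th term on the left has expectation $2h\,\mathbb{E}[Z_t]$. $\square$

The conservative sampler takes $Z_t=1$ exactly when $t\in\mathcal{M}$. The next result is Theorem 3 of [8], with $1/h$ in place of $K/(2h)$.

**Theorem 2.** *The expected number of queries of the conservative sampler is given by (6), and for every $U$,*
$$\mathbb{E}[M]\le\mathbb{E}[C(U)]+\frac1h\,\mathbb{E}\Big[\sum_{t\in\mathcal{M}\cap\mathcal{D}}s_t\Big].$$

*Proof.* Apply Lemma 2. We have $\sum_tZ_t=M$ and $\delta_t=0$ off $\mathcal{M}$, while $\delta_t\le2s_t$ on $\mathcal{M}\cap\mathcal{D}$ by (1) and (2). $\square$

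### C. Aggressive Learning

MSG also updates after a correct prediction whose confidence score is negative. Let $\mathcal{V}=\{t:\hat y_t=y_t,\ \Theta_t<0\}$ and $V=|\mathcal{V}|$.

> **Algorithm 1** MSG ([8], Algorithm 2)
>
> Set $A_0=\gamma I$ and $B_0=0$. For $t=1,\dots,T$:
> 1. Receive $\mathbf{m}_t$, compute $\mathbf{f}_t$ and $\Theta_t$, and predict $\hat y_t$.
> 2. Query $y_t$ with probability $2h/(2h+[\Theta_t]_+)$.
> 3. If $y_t$ was queried, and either $\hat y_t\ne y_t$ or $\Theta_t<0$, update. Otherwise keep both matrices.

**Theorem 3.** *On any input sequence, for all $\gamma,h>0$ and every $U\in\mathbb{R}^{n\times K}$, MSG satisfies*
$$\mathbb{E}[M]\le\mathbb{E}\Big[\sum_tQ_tZ_t\mathcal{L}_t(U)\Big]+\frac h2\,tr\big(U^\top\mathbb{E}[A_T]U\big)+\frac{K+2}{2h}\,\mathbb{E}\Big[\sum_{t\in\mathcal{D}}\frac{r_t}{1+r_t}\Big]-\mathbb{E}[V].$$
*Its expected number of queries is given by (6).*

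*Proof.* Here $Z_t$ is the indicator of the disjoint union $\mathcal{M}\cup\mathcal{V}$, and $\mathcal{V}\subseteq\mathcal{D}$. So Lemma 2 applies with $\sum_tZ_t=M+V$.

For $t\in\mathcal{D}$, the condition $\Theta_t\le0$ implies $2\Delta_t\le Ks_t$. By (1) and (2) if there is an update, and trivially otherwise,
$$\delta_t\le2\Delta_t+2s_t\le(K+2)\,s_t .\tag{7}$$
Substituting (7) in Lemma 2 proves the bound. $\square$

**Remark 1.** *Theorem 5 of [8] is the same statement with $K/h$ in place of $(K+2)/(2h)$, with $A_T$ denoted $A_{\mathcal{U}_T}$, and with (6) as an upper bound. Since $K+2\le2K$, Theorem 3 implies it in full, and the coefficient is strictly smaller for all $K\ge3$. The proof uses Lemmas 1 and 2 but not Theorems 1 and 2. The single line (7) replaces both the separate treatment of deterministic mistakes and the comparison of roots.*

**Discussion:** The same argument can remove the explicit factor $K$, at the price of a smaller deduction for aggressive updates. Since
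$$2\,\mathbf{y}_t\cdot\mathbf{f}_t-\|\mathbf{f}_t\|^2\le\|\mathbf{y}_t\|^2=2,$$
inequality (2) gives $\delta_t\le2+2s_t$ on $\mathcal{V}$. On every other trial $\delta_t\le2s_t$. Lemma 2 then shows that MSG also satisfies
$$\mathbb{E}[M]\le\mathbb{E}[C(U)]+\frac1h\,\mathbb{E}\Big[\sum_{t\in\mathcal{D}}s_t\Big]-\Big(1-\frac1h\Big)\mathbb{E}[V].$$
For $h\ge1$ this has the constants of the fully supervised bound. However, $C(U)$ and $s_t$ depend on the updates actually made, so these bounds do not by themselves rank the algorithms on a given sequence.

## V. CONCLUSIONS

We proved the expected mistake bound of MSG from first principles, with a smaller constant. On stochastic updates, the decrease of the potential pays in expectation for the mistakes that are never queried. On deterministic trials, the query condition directly limits the increase of the potential. The bounds for both conservative algorithms follow from the same two lemmas.
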